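# Optimal Regret–Communication Trade-offs for Quantum Learning in Large Two-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players repeatedly play an $n\times n$ game with payoffs in $[-1,1]$, each knowing only their own payoffs. Suppose that all their interaction amounts to $k$ qubits per round. We show that the optimal worst-case regret after $T$ rounds is $\Theta(\min\{T,\sqrt{T/k}\,\log n\})$, provided that $kT\le n^{1-\Omega(1)}$. Moreover, the quantum communication complexity of an $\varepsilon$-approximate coarse correlated equilibrium is $\Theta(\log^2 n/\varepsilon^2)$ for all sufficiently small $\varepsilon\ge n^{-1/2+\Omega(1)}$. The lower bounds allow unlimited entanglement, and exchanging classical samples matches them up to a constant factor. Technically, we encode one bit by repeatedly secret-sharing it and sampling the shares. The bit is hidden from bounded polynomials of linear degree, yet a single equilibrium move of a suitable game reveals it.

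## 1. Introduction

Learning dynamics explain how players can reach an equilibrium without knowing each other's payoffs. Their speed depends on how much the players learn about each other in each round. This paper determines that dependence for large two-player games, with either classical or quantum messages.

**Online Learning in Games.** If both players run the Hedge algorithm [FS97] and observe each other's sampled actions, each has regret $O(\sqrt{T\log n})$ after $T$ rounds. Much smaller regret is possible when they observe expected payoffs against each other's mixed strategies. This was shown for zero-sum games in [DDK15, RS13], for the total regret in general games in [SALS15], and for each player's regret in [DFG21].

The quantum algorithm of Gao, Ji, Li, and Wang [GJLW23] lies between these two forms of feedback. It achieves total regret $O(\log n)$ in zero-sum games of bounded operator norm by replacing each mixed strategy with $T$ Gibbs samples per round. The samples are produced quantumly, but they are measured before they are used.

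**Communication Complexity of Equilibria.** Dynamics in which each player knows only their own payoffs are communication protocols [CS04, HM10]. Approximate Nash equilibria require polynomially many bits [BR17, GR18]. Correlated equilibria require $\Omega(n)$ bits at sufficiently small inverse-polynomial accuracy [GK17], and polylogarithmically many suffice at constant accuracy [PR24].

No-regret learning leads to the weaker notion of *coarse correlated equilibrium* (CCE). Here sampled Hedge gives a folklore protocol with $O(\log^2 n/\varepsilon^2)$ bits. We know of no published matching lower bound, even for classical protocols.

**Quantum Computing and Learning.** Amplitude estimation [BHMT02] replaces $1/\varepsilon^2$ samples with $1/\varepsilon$ coherent calls to a sampler. It reduces the regret of stochastic bandits from $\sqrt T$ to $\operatorname{polylog}T$ [WZL+23]. It also improves the accuracy dependence of entry-query algorithms for zero-sum games [SJLM26].

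The same saving is available between two parties, by the simulation of [BCW98]. A player can estimate an expected payoff against the opponent's mixed strategy with $O(\log n/\varepsilon)$ qubits. In large games, this task takes $\Omega(1/\varepsilon^2)$ classical bits [CR12]. One might therefore expect coherent samples to replace the large batches of [GJLW23].

**Table 1.** Regret and communication in $n\times n$ games.

| Approach | Games | Exchanged per round | Total regret |
|---|---|---|---|
| Sampled Hedge [FS97] | General | $O(\log n)$ bits | $O(\sqrt{T\log n})$ |
| [SALS15] | General | Mixed strategies | $O(\log n)$ |
| [GJLW23] | Zero-sum, operator norm $\le1$ | $O(T\log n)$ bits | $O(\log n)$ |
| Our result, for $kT\le n^{1-\Omega(1)}$ | General | $k$ bits or $k$ qubits | $\Theta(\min\{T,\sqrt{T/k}\,\log n\})$ |

### 1.1. Main Result

We study the following question: *Can quantum messages reduce the communication needed for small regret?* For large games, they save at most a constant factor.

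Throughout, $\gamma\in(0,1/2)$ is fixed, and the constants in lower bounds may depend on $\gamma$. Payoffs lie in $[-1,1]$, and each player knows only their own payoff matrix. Everything that passes between the players counts as communication, including observed actions.

**Theorem 1.1** (Regret versus communication). *Let $n$ be sufficiently large, and let $k,T\ge1$ satisfy $kT\le n^{1-2\gamma}$. Any dynamics that exchanges $k$ qubits per round, with arbitrary prior entanglement, has total regret*

$$\Omega\big(\min\{T,\ \sqrt{T/k}\,\log n\}\big)$$

*on some $n\times n$ game. Conversely, $k$ classical bits per round and shared randomness suffice for each player to have regret $O(\min\{T,\sqrt{T/k}\,\log n\})$ on every $n\times n$ game.*

Two special cases are of particular interest.

- **Logarithmic regret.** For $\omega(\log n)\le T\le n^{1/2-\gamma}$, total regret $O(\log n)$ requires $\Omega(T)$ qubits per round. A coherent call to the opponent's sampler moves $O(\log n)$ qubits, so $\Omega(T/\log n)$ such calls per round are necessary.
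- **Observed actions.** Suppose that the players see only each other's actions, and $\log n\le T\le n^{1-\Omega(1)}$. Then the optimal regret is $\Theta(\sqrt{T\log n})$. Even entangled players following a jointly designed rule cannot improve on the order of regret that Hedge guarantees against an adversary.

The same argument determines the cost of reaching an equilibrium.

**Theorem 1.2** (Computing coarse correlated equilibria). *There is $\varepsilon_0=\varepsilon_0(\gamma)>0$ such that the following holds for $n^{-1/2+\gamma}\le\varepsilon\le\varepsilon_0$. The randomized and the entanglement-assisted quantum communication complexity of computing an $\varepsilon$-CCE of an $n\times n$ game are both*

$$\Theta(\log^2 n/\varepsilon^2).$$

*The lower bound holds even if only one player has to output a single action, drawn from that player's marginal in some $\varepsilon$-CCE.*

In particular, the lower bound applies to protocols that output an equilibrium strategy as a quantum state.

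**Zero-Sum Games.** In an exactly zero-sum game, each player knows the whole game, so no communication is needed. Our hard instances differ from one fixed zero-sum game only by private action costs of size $O(\varepsilon)$; see Theorem 4.2. Our results concern communication. They do not bound the query complexity studied in [GJLW23].

### 1.2. Our Techniques

We need a problem on $K=\Theta(\log n/\varepsilon^2)$ symbols that has no quantum speedup, but that a game of size $n$ can solve at accuracy $\varepsilon$. Standard choices do not meet both requirements. Approximate counting tolerates errors but has a quadratic speedup. Parity has no asymptotic speedup but does not tolerate errors.

**Iterated Sampling of Shares.** We encode a string by secret-sharing each symbol and recording random samples of the shares. Each sample is drawn from a public list of $D$ candidates. An observer who reads all the samples recovers most symbols. An observer who reads only a small fraction must search for the shares that belong together. We make this precise in three steps:

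- We introduce a parameter that controls how often the shares of a given set of symbols are sampled.
- The joint dependence of a bounded polynomial on these symbols has a high-order zero in that parameter. Bernstein's inequality then shows that the dependence is small.
- One level of encoding therefore divides the effective degree by about $D^{1/4}$. We iterate with doubly exponentially growing $D$, and lose only a constant factor overall.

The closest earlier work is the recursive amplification of approximate degree by Bun and Thaler [BT17] and Sherstov [She22]. We take from it the idea of nesting search problems over shared inputs. The connection between secret sharing and approximate degree appears in [BIVW16]. What we need in addition is linear degree, together with a small linear program that decodes the bit with a constant gap. We pass from degree to communication by the pattern matrix method [She11] and the factorization bound of [LS09].

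**Decoding by a Game.** One player chooses a single decoding step, consisting of premises and a conclusion. The other chooses one of $n$ random ways of scoring statements. When all steps are correct, the scores of premises and conclusions nearly cancel.

On the other hand, a mixture of $n$ random sign vectors can approximate a prescribed bounded vector of squared length $c\log n$. This is a familiar property of random polytopes; see, e.g., [DFM92]. The second player can thus favor all $O(K)$ true statements by $\Theta(\varepsilon)$ at once, which exposes incorrect decoding.

This accounts for one factor of $\log n$. The other arises because each symbol costs $\Omega(\log n)$ qubits to access.

## 2. Preliminaries

### 2.1. General Mathematical Notations

We write $[n]=\{1,\dots,n\}$ and use $\log$ for the natural logarithm. For a function $\psi$ and a signed measure $\mu$ on a finite set, let $\psi(\mu)=\sum_X\mu(X)\psi(X)$.

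Let $\Sigma$ be a finite vector space of characteristic two. A function $p:\Sigma^K\to\mathbb R$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. The characters of $\Sigma^K$ are $\pm1$-valued. The *support* of a character is the set of coordinates on which it depends. A function has degree at most $d$ exactly when its Fourier expansion uses only supports of size at most $d$.

### 2.2. Game Theory

Alice and Bob have payoff matrices $\mathbf A,\mathbf B\in[-1,1]^{n\times n}$. For a distribution $\pi$ on pairs of actions, define

$$r_A(\pi)=\max_{i'}\mathbb E_{(i,j)\sim\pi}[A_{i',j}-A_{i,j}],\qquad r_B(\pi)=\max_{j'}\mathbb E_{(i,j)\sim\pi}[B_{i,j'}-B_{i,j}].$$

We call $\pi$ an *$\varepsilon$-CCE* if both quantities are at most $\varepsilon$. Both are convex in $\pi$.

A game is *zero-sum up to private costs* if

$$A_{i,j}=G_{i,j}-\alpha_i,\qquad B_{i,j}=-G_{i,j}-\beta_j.$$

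For such a game, put $Z_{i,j}=G_{i,j}-\alpha_i+\beta_j$. If $\pi$ has marginals $u$ and $v$, the terms $\mathbb E_\pi G_{i,j}$ cancel in the sum of the regrets, and

$$r_A(\pi)+r_B(\pi)=\max_i(\mathbf Zv)_i-\min_j(u^\intercal\mathbf Z)_j.\tag{1}$$

### 2.3. Online Learning

In round $t$, the players communicate and then choose actions $i_t$ and $j_t$. Let $\bar\pi$ be the law of $(i_t,j_t)$ for a uniformly random $t\in[T]$. The players' regrets are $\mathcal R(T)=T\,r_A(\bar\pi)$ and $\mathcal R'(T)=T\,r_B(\bar\pi)$. The *total regret* is their sum.

Here the maximum over deviations is outside the expectation. Moving it inside can only increase the regret, so our lower bound also covers that definition.

### 2.4. Quantum Communication

The players share an arbitrary input-independent entangled state and have unlimited local computation. They exchange qubits according to a fixed schedule. An adaptive order of speaking can be replaced by alternation at a constant-factor cost.

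A protocol *computes* an $\varepsilon$-CCE if, with probability at least $2/3$, both players output a description of the same $\varepsilon$-CCE.

## 3. Hiding a Bit by Iterated Sampling of Shares

**Constants.** Let $h=\lceil400/\gamma\rceil$, and fix a power of two $M\ge10^6h$. For $\ell\ge1$, define

$$\phi_\ell=\phi_{\ell-1}^{1+2/h},\qquad D_\ell=\lceil\phi_{\ell-1}^{8/h}\rceil.$$

Since $\log\phi_\ell$ grows exponentially in $\ell$, we can choose the constant $\phi_0$ so large that, for all $\ell\ge1$,

$$\sum_{j\ge0}\frac1{\phi_j}\le\frac1{200},\qquad 10\le D_\ell\le\phi_{\ell-1}^{1/4},\qquad M^{3\ell(\ell+1)/2}\le\phi_{\ell-1}^{1/4}.\tag{2}$$

**Parameters.** Let $n^{-1/2+\gamma}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is sufficiently small in terms of these constants. The notation $o(1)$ refers to $\varepsilon\to0$, uniformly over the permitted $n$. Set

$$\Phi=\varepsilon^{-2}\le n^{1-2\gamma},\qquad\theta=1000\varepsilon,\qquad Y=\lceil n^\gamma\rceil,\qquad N=\lceil n^{\gamma/2}\rceil.$$

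Choose powers of two $K$ and $q$ with

$$\frac\gamma8\log n<K\theta^2\le\frac\gamma4\log n,\qquad\Phi^{2/h^2}\le q<2\Phi^{2/h^2}.\tag{3}$$

Let $\Sigma=\mathbb F_q^{9h}$, and let $L$ be the least index with $\phi_L\ge\Phi^2$. Put $K_0=K$ and $K_\ell=K_{\ell-1}M^{-3\ell}$.

We have $1\le L=O(\log\log\Phi)$, and hence $K/K_L=\Phi^{o(1)}$. We also have $D_\ell\le2\Phi^{16/h}\le2q^{8h}$ for $\ell\le L$. For small $\varepsilon_0$, it follows that

$$K\le\Phi\log n,\quad K_L\ge\sqrt\Phi\log n,\quad M^L\le q,\quad D_\ell\,q\le|\Sigma|\le q^{10h}\le\Phi^{\gamma/10}.\tag{4}$$

In particular, all $K_\ell$ are integers.

**The Encoding.** For each $\ell\in[L]$, fix a set $R_\ell\subseteq\mathbb F_q$ of size $M^\ell$ and an injection $\langle\cdot,\cdot\rangle:[D_\ell]\times\mathbb F_q\to\Sigma$.

Let $\mathcal F$ be the set of polynomials over $\mathbb F_q$ of degree less than $10h$. For $f\in\mathcal F$, let $\operatorname{sec}(f)\in\Sigma$ list its coefficients of degrees $h,\dots,10h-1$. This gives a packed form of Shamir's secret sharing [Sha79], with two properties:

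- If $f$ is uniform subject to a given $\operatorname{sec}(f)$, its values at any $h$ distinct points are independent and uniform.
- Two distinct members of $\mathcal F$ agree at fewer than $10h$ points.

The *public data* consist of the following independent, uniformly random objects:

- codewords $w^{\sigma,g}\in\Sigma^{K_L}$, for $\sigma\in\{0,1\}$ and $g\in[N]$;
- list entries $\Gamma_\ell(j,\tau)\in[K_\ell]\times R_\ell$, for $\ell\in[L]$, $j\in[K_{\ell-1}]$, and $\tau\in[D_\ell]$.

> **Algorithm 1.** Iterated Sampling of Shares
>
> **Input:** A bit $s$ and the public data.
> **Output:** A string $z^0\in\Sigma^K$.
>
> 1. Choose $g^*\in[N]$ uniformly, and set $z^L=w^{s,g^*}$.
> 2. For $\ell=L,\dots,1$:
>    - For each $i\in[K_\ell]$, choose $f_i^\ell\in\mathcal F$ uniformly subject to $\operatorname{sec}(f_i^\ell)=z_i^\ell$.
>    - For each $j\in[K_{\ell-1}]$, choose a slot $\tau_j\in[D_\ell]$ uniformly. With $(i,b)=\Gamma_\ell(j,\tau_j)$, set $z_j^{\ell-1}=\langle\tau_j,f_i^\ell(b)\rangle$.
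> 3. Return $z^0$.

All choices in Algorithm 1 use fresh randomness.

**Theorem 3.1** (Hiding from linear degree). *With probability at least $0.9$ over the public data, every $p:\Sigma^K\to[-1,1]$ of degree at most $K/\phi_0$ satisfies*

$$\big|\mathbb E[p(z^0)\mid s=1]-\mathbb E[p(z^0)\mid s=0]\big|\le0.04.$$

The proof is in Appendix B. We call public data with this property *hiding*.

We now split $z^0$ between the players, with $s$ a uniform bit. Alice receives tables $x_1,\dots,x_K:[Y]\to\Sigma$, and Bob receives indices $y_1,\dots,y_K\in[Y]$. These are uniformly random subject to $x_j(y_j)=z_j^0$ for all $j$.

**Corollary 3.2.** *Fix hiding public data. In any entanglement-assisted protocol with at most $K\log_2Y/(16\phi_0)$ qubits, Alice guesses $s$ with probability at most $0.55$.*

The proof is in Appendix C.

## 4. A Game That Decodes the Hidden Bit

**Statements.** We use three kinds of statements, and regard different levels as disjoint sets.

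- At level $0$, a statement is a pair $(j,y')\in[K]\times[Y]$. It is true if $y'=y_j$.
- At level $\ell\in[L]$, it is a triple $(i,b,\zeta)\in[K_\ell]\times R_\ell\times\mathbb F_q$. It is true if $f_i^\ell(b)=\zeta$.
- At level $L+1$, it is a pair $(i,a)\in[K_L]\times\Sigma$. It is true if $z_i^L=a$.

The numbers of true statements at these levels are

$$P_0=K,\qquad P_\ell=K_\ell M^\ell=K_{\ell-1}M^{-2\ell},\qquad P_{L+1}=K_L.$$

A symbol $a$ at position $j\in[K_\ell]$ names a statement $\operatorname{read}_\ell(j,a)$ of level $\ell+1$. For $\ell<L$ and $a=\langle\tau,\zeta\rangle$, this statement is $(i,b,\zeta)$, where $(i,b)=\Gamma_{\ell+1}(j,\tau)$. Symbols outside the image of the injection name an arbitrary fixed statement of that level. For $\ell=L$, the statement is $(j,a)$. By construction,

$$\operatorname{read}_\ell(j,z_j^\ell)\text{ is always true.}\tag{5}$$

**Inferences.** An inference $I$ has a distribution $\operatorname{pre}(I)$ of premises and a conclusion $\operatorname{con}(I)$.

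- At level $0$, an inference is $(j,y',a)\in[K]\times[Y]\times\Sigma$. Its premise is $(j,y')$, and its conclusion is $\operatorname{read}_0(j,a)$.
- At level $\ell\in[L]$, it is $(i,f)\in[K_\ell]\times\mathcal F$. Its premise is $(i,b,f(b))$ for a uniform $b\in R_\ell$, and its conclusion is $\operatorname{read}_\ell(i,\operatorname{sec}(f))$.

The *correct* inferences are $(j,y_j,z_j^0)$ and $(i,f_i^\ell)$.

**Payoffs.** Define weights $\omega_\ell=2^{-\ell-1}$ for $0\le\ell<L$, and $\omega_L=2^{-L}$. They sum to one. For $0\le\ell\le L+1$, let $\eta_\ell=\sqrt{M^\ell P_\ell/K}$.

We have $\eta_\ell^2\le M^{-\ell}$ for $\ell\le L$, and $\eta_{L+1}^2\le M^{-L}$. Also, $\eta_\ell^2\ge K_L/K=\Phi^{-o(1)}$ at every level. Therefore

$$\eta_0=1,\qquad2\theta\le\eta_\ell\le2^{-\ell}.\tag{6}$$

For each column $c\in[n]$ and statement $X$, choose an independent uniform sign $\xi_c(X)$. If $X$ has level $\ell$, its score is $\psi_c(X)=\eta_\ell\xi_c(X)$.

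A row is a triple $(I,\sigma,g)$, consisting of an inference and the index of a codeword. If $I$ has level $\ell$, set

$$G_{(I,\sigma,g),c}=\frac{\psi_c(\operatorname{pre}(I))-\psi_c(\operatorname{con}(I))}{\omega_\ell}+\frac1{K_L}\sum_{i\in[K_L]}\psi_c(i,w_i^{\sigma,g}).$$

The matrix $\mathbf G$ depends only on the public data and the signs. By (4), its number of rows is at most

$$2N\big(KY|\Sigma|+Kq^{10h}\big)\le12\,n^{1-0.4\gamma}\log n\le n.$$

We duplicate rows to make the number exactly $n$.

Alice's cost for a row is $2\theta$ if $I=(j,y',a)$ has level $0$ and $a\ne x_j(y')$. It is zero otherwise. Bob's cost for column $c$ is

$$\beta_c=-\frac1K\sum_{j\in[K]}\psi_c(j,y_j).$$

Each player can compute their own costs. By (6), the entries of $\mathbf G$ have magnitude at most $4$, and the costs have magnitude at most $1$. Thus the entries of the matrix $\mathbf Z$ from Section 2.2 lie in $[-6,6]$.

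**Lemma 4.1.** *With probability at least $0.98$ over all the random choices, the following hold.*

1. *There is a mixed strategy $u^*$ with $((u^*)^\intercal\mathbf Z)_c\ge-0.01\theta$ for every column $c$.*
2. *There is a mixed strategy $v^*$ with $(\mathbf Zv^*)_{(I,\sigma,g)}\le\theta\,(0.03-\mathbf 1[\sigma\ne s])$ for every row.*
3. *All costs have magnitude at most $6\theta/\sqrt\gamma$.*

The proof is in Appendix D. Combining the lemma with Corollary 3.2 gives our lower bound in its strongest form.

**Theorem 4.2.** *There are constants $c_\gamma,C_\gamma,\varepsilon_0>0$, with $C_\gamma\varepsilon_0\le1/5$, for which the following holds. For $n^{-1/2+\gamma}\le\varepsilon\le\varepsilon_0$, there is a fixed zero-sum game in $[-4/5,4/5]^{n\times n}$ with this property.*

*Consider an entanglement-assisted protocol whose inputs are private costs of magnitude at most $C_\gamma\varepsilon$. Suppose that on every input, Alice's output is within total variation distance $1/3$ of her marginal in some $\pi$ with $r_A(\pi)+r_B(\pi)\le2\varepsilon$. Then the protocol exchanges at least $c_\gamma\log^2n/\varepsilon^2$ qubits.*

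*Proof.* By Markov's inequality, with probability at least $1/2$ over the public data and signs, the conditional failure probability in Lemma 4.1 is at most $0.04$. By Theorem 3.1, we can fix such a choice whose public data are also hiding.

Use the zero-sum game $\mathbf G/5$ and let $C_\gamma=1200/\sqrt\gamma$. Given $(x,y)$, the players run the protocol on the costs $\alpha/5$ and $\beta/5$. A player whose costs exceed the permitted size uses zero costs instead. Alice then guesses the component $\sigma$ of her output row.

Suppose that the conclusions of Lemma 4.1 hold. Let $u,v$ be the marginals of the distribution $\pi$ in the hypothesis. By (1) and the scaling by $5$,

$$\min_c(u^\intercal\mathbf Z)_c\ge\max_i(\mathbf Zv)_i-10\varepsilon\ge(u^*)^\intercal\mathbf Zv-0.01\theta\ge-0.02\theta.$$

It follows that

$$-0.02\theta\le u^\intercal\mathbf Zv^*\le\theta\big(0.03-\Pr\nolimits_u[\sigma\ne s]\big),$$

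so $\Pr_u[\sigma\ne s]\le0.05$.

Alice therefore guesses $s$ with probability at least $0.96\,(0.95-1/3)>0.59$. By Corollary 3.2, the protocol uses more than $K\log_2Y/(16\phi_0)$ qubits. By (3), this is $\Omega(\log^2n/\varepsilon^2)$. ∎

Theorems 1.1 and 1.2 are derived from Theorem 4.2 in Appendix A.

**Remark 4.3.** For games that are zero-sum up to private costs, (1) shows that the marginals of an $(\varepsilon/2)$-CCE form an $\varepsilon$-approximate Nash equilibrium. In the range of Theorem 1.2, computing such a Nash equilibrium therefore also takes $\Theta(\log^2n/\varepsilon^2)$ bits or qubits.

**Remark 4.4.** The exponent $1/2$ in Theorem 4.2 cannot be increased. When the zero-sum part is public, Bob can send all his costs to sufficient accuracy with $O(n\log(1/\varepsilon))$ bits.

## 5. Discussion

We have determined the trade-off between regret and communication in large two-player games up to a constant factor. Quantum messages give a quadratic saving for estimating a single payoff, but in the worst case this saving does not extend to finding an equilibrium. Our construction is probabilistic, and we have not optimized its constants.

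Several questions remain. What is the quantum communication complexity when $\varepsilon$ is at or below $n^{-1/2}$? Can quantum messages help for correlated equilibria, or when there are many players? Which natural classes of games do benefit from coherent samples?

## A. Revisit of Sampled Hedge and Proofs of the Main Theorems

On any sequence of $S$ payoff vectors in $[-1,1]^n$, the mixed strategies of Hedge with a suitable step size have regret at most $\sqrt{2S\log n}$ [CBL06, Theorem 2.2].

Let both players run Hedge for $S$ steps. In each step, they independently sample actions and exchange them. Each then updates with the payoff vector against the received action. This costs $2S\lceil\log_2n\rceil$ bits.

The difference between a player's sampled payoff and the payoff of their mixed strategy is a bounded martingale difference. Two facts follow.

- The law of the action pair at a uniformly random step is a $\sqrt{2\log n/S}$-CCE.
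- By Azuma's inequality, the empirical distribution of the pairs is an $O(\sqrt{\log n/S})$-CCE with probability at least $2/3$.

*Proof of Theorem 1.2.* The upper bound is the second fact with $S=O(\log n/\varepsilon^2)$.

The lower bound for a single action follows from Theorem 4.2. Given a protocol that computes an $\varepsilon$-CCE, let Alice sample from her marginal of its output. Mixtures of $\varepsilon$-CCEs are $\varepsilon$-CCEs, so her action is within distance $1/3$ of the marginal of one. Theorem 4.2 applies again. ∎

*Proof of Theorem 1.1.* For the lower bound, set

$$\varepsilon=\min\Big\{\varepsilon_0,\ \frac{\sqrt{c_\gamma}\,\log n}{2\sqrt{kT}}\Big\}.$$

For large $n$, we have $\varepsilon\ge n^{-1/2+\gamma}$ and $kT<c_\gamma\log^2n/\varepsilon^2$. Run the dynamics, and let Alice output her action from a uniformly random round. If the total regret were at most $2\varepsilon T$ on every game, this protocol would contradict Theorem 4.2.

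For the upper bound, use the $k$ bits per round to run sampled Hedge with $S=1,2,4,\dots$ in succession. In each round, use shared randomness to play a uniformly random pair from the last completed run. Play arbitrarily until the first run is complete.

In round $t$, either $kt<2\lceil\log_2n\rceil$, or the last completed run has $S\ge kt/(8\lceil\log_2n\rceil)$. In both cases, the law of the pair played is an $O(\min\{1,\log n/\sqrt{kt}\})$-CCE. Summing over $t$ and using convexity proves the bound. ∎

## B. Details and Proofs of Iterated Sampling

### B.1. Technical Lemmas

We use Bernstein's inequality [BE95]: a real trigonometric polynomial of degree at most $d$ that is bounded by $1$ has derivative bounded by $d$. It gives a standard estimate for polynomials with a high-order zero.

**Lemma B.1.** *Let $F$ be a real polynomial of degree at most $d$ with $|F|\le1$ on $[0,1]$. If $\rho^r$ divides $F(\rho)$ for an integer $r\ge1$, then*

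$$|F(\rho)|\le(19d^2\rho/r^2)^r\qquad\text{for }\rho\in[0,1].$$

*Proof.* The function $F(\sin^2\vartheta)$ is a trigonometric polynomial of degree at most $2d$. It is bounded by $1$ and has a zero of order at least $2r$ at the origin. Taylor's theorem and Bernstein's inequality bound its magnitude by

$$\frac{(2d\vartheta)^{2r}}{(2r)!}\le\Big(\frac{\mathrm ed\vartheta}r\Big)^{2r}.$$

Take $\vartheta=\arcsin\sqrt\rho\le\frac\pi2\sqrt\rho$, and use $\mathrm e^2\pi^2/4<19$. ∎

For the next two lemmas, fix $\ell\in[L]$, and write $\phi=\phi_{\ell-1}$, $D=D_\ell$, and $d=K/\phi$.

A slot $\tau$ of position $j$ *points to* $i$ if the first component of $\Gamma_\ell(j,\tau)$ is $i$. A position is *heavy* for a set $S\subseteq[K_\ell]$ if at least ten of its slots point into $S$. We say that level $\ell$ *expands* if every $S$ with $1\le|S|\le d$ has fewer than $|S|$ heavy positions.

**Lemma B.2.** *Level $\ell$ expands with probability at least $1-1/\phi$.*

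*Proof.* Fix $S$ of size $m\le d$. Each position is heavy independently, with probability at most $(Dm/K_\ell)^{10}$. By (2), $DK/K_\ell\le\sqrt\phi\le\sqrt{K/m}$. Thus this probability is at most $(m/K)^5$.

A union bound over $S$ and over $m$ positions bounds the failure probability by

$$\sum_{1\le m\le d}\Big(\frac{\mathrm eK}m\Big)^{2m}\Big(\frac mK\Big)^{5m}\le\sum_{m\ge1}(\mathrm e^2\phi^{-3})^m\le\frac1\phi.\qquad∎$$

**Lemma B.3** (Degree reduction). *Suppose that level $\ell$ expands, and let $p:\Sigma^{K_{\ell-1}}\to[-1,1]$ have degree at most $d$. For $w\in\Sigma^{K_\ell}$, let $\bar p(w)$ be the expectation of $p(z^{\ell-1})$ when iteration $\ell$ of Algorithm 1 is applied to $w$. Then $\bar p$ is uniformly within $1/\phi$ of a function of degree at most $K/\phi_\ell$.*

*Proof.* Let $w^U$ agree with $w$ on $U$ and be zero elsewhere. For a function $H$ on $\Sigma^{K_\ell}$, define

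$$\Delta_SH(w)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}H(w^U).$$

Then $H=\sum_S\Delta_SH$, and $\Delta_SH$ depends only on the coordinates in $S$. Moreover, $\Delta_SH=0$ if $H$ is independent of some coordinate in $S$.

Write $p=\sum_Jp_J$, where $p_J$ depends only on a set $J$ of at most $d$ positions. Condition on the slots chosen at the positions in $J$. If at most $h$ of them point to $i$, the conditional expectation of $p_J$ is independent of $w_i$, by the secrecy of the shares. Consequently:

> $(\ast)$ A choice of slots in $J$ contributes to $\Delta_S\bar p$ only if at least $(h+1)|S|$ of the chosen slots point into $S$.

In particular, $\Delta_S\bar p=0$ whenever $|S|>d$.

Now fix $w$ and a set $S$ of size $m$, with $K/\phi_\ell<m\le d$. For $\rho\in[0,1]$, we change the distribution of the slots as follows.

- A position that is heavy for $S$ still chooses uniformly.
- Any other position gives probability $\rho/10$ to each slot that points into $S$. It divides the remaining probability equally among its other slots.

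This is well defined, because $D\ge10$ and a position of the second kind has at most nine slots pointing into $S$. At $\rho=10/D$, every position chooses uniformly.

Let $\bar p_\rho$ be the resulting expectation, and put $F(\rho)=\Delta_S\bar p_\rho(w)$. This function has three properties.

1. It is a polynomial of degree at most $d$, since each slot probability is affine in $\rho$ and $|J|\le d$.
2. It satisfies $|F|\le2^m$ on $[0,1]$, since $|p|\le1$.
3. It is divisible by $\rho^{hm}$. Indeed, $(\ast)$ holds for every $\rho$, and fewer than $m$ positions are heavy. The probability of each contributing choice therefore contains at least $hm$ factors $\rho/10$.

We have $d/m\le\phi^{2/h}$, $D\ge\phi^{8/h}$, and $h^2\ge190$. Lemma B.1 now gives

$$|\Delta_S\bar p(w)|=|F(10/D)|\le2^m\Big(\frac{190\,d^2}{Dh^2m^2}\Big)^{hm}\le2^m\phi^{-4m}.$$

The number of sets of size $m$ is at most $(\mathrm eK/m)^m\le(\mathrm e\phi_\ell)^m\le(\mathrm e\phi^2)^m$. Discarding all terms with $|S|>K/\phi_\ell$ therefore changes $\bar p$ by at most

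$$\sum_{m\ge1}(2\mathrm e\phi^{-2})^m\le\frac1\phi.\qquad∎$$

### B.2. Main Proof

*Proof of Theorem 3.1.* For fixed public data, let $\operatorname{adv}_\ell$ be the supremum of

$$\big|\mathbb E[p(z^\ell)\mid s=1]-\mathbb E[p(z^\ell)\mid s=0]\big|$$

over functions $p$ with $|p|\le1$ and degree at most $K/\phi_\ell$.

We first bound $\operatorname{adv}_L$. By (4), the number of characters of $\Sigma^{K_L}$ with support size at most $K/\Phi^2$ is at most

$$(\mathrm e\Phi^2|\Sigma|)^{K/\Phi^2}\le\exp\Big(O\Big(\frac{\log\Phi}\Phi\Big)\log n\Big)=n^{o(1)}.$$

For $\sigma\in\{0,1\}$, define

$$E_\sigma=\sum_\chi\Big(\frac1N\sum_{g\in[N]}\chi(w^{\sigma,g})\Big)^2,$$

where $\chi$ ranges over the nonconstant characters of this kind. Each term has expectation $1/N$, so $\mathbb E[E_\sigma]=o(1)$. With probability $1-o(1)$, both $E_0$ and $E_1$ are at most $10^{-4}$.

Let $p$ be any function in the definition of $\operatorname{adv}_L$. By Cauchy–Schwarz and Parseval's identity, its average over the words $w^{\sigma,g}$ is within $\sqrt{E_\sigma}$ of its uniform average. Hence $\operatorname{adv}_L\le0.02$.

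By Lemma B.2 and (2), all levels expand except with probability at most $1/200$. In that case, Lemma B.3 and the trivial bound $\operatorname{adv}_\ell\le2$ give

$$\operatorname{adv}_{\ell-1}\le\Big(1+\frac1{\phi_{\ell-1}}\Big)\operatorname{adv}_\ell+\frac2{\phi_{\ell-1}}\le\operatorname{adv}_\ell+\frac4{\phi_{\ell-1}}.$$

Summing over the levels yields $\operatorname{adv}_0\le0.02+4/200=0.04$. ∎

## C. From Degree to Quantum Communication

This appendix adapts the arguments of [LS09, She11] to the alphabet $\Sigma$.

**Lemma C.1.** *Let $P(x,y)$ be the probability that Alice outputs $1$ in an entanglement-assisted protocol with $Q$ qubits. Then $P$ is a sum of $4^Q$ functions of the form $\langle a_x|b_y\rangle$, where $\|a_x\|,\|b_y\|\le1$.*

*Proof.* Purify all local operations, and let $|\Psi\rangle$ be the initial state. Sending one qubit applies $\sum_{b\in\{0,1\}}\langle b|\otimes|b\rangle$, which is a sum of two products of local contractions. The final state is therefore a sum of $2^Q$ vectors $(U(x)\otimes V(y))|\Psi\rangle$, with $U$ and $V$ contractions.

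It follows that $P$ is a sum of $4^Q$ terms $\langle\Psi|E(x)\otimes F(y)|\Psi\rangle$, again with $E$ and $F$ contractions. For each term, take $a_x=(E(x)^\dagger\otimes I)|\Psi\rangle$ and $b_y=(I\otimes F(y))|\Psi\rangle$. ∎

*Proof of Corollary 3.2.* Write $x(y)=(x_j(y_j))_{j\in[K]}$. For independent uniform $x$ and $y$, the string $x(y)$ is uniform. Define

$$p(z)=\mathbb E[P(x,y)\mid x(y)=z].$$

Its Fourier coefficients are $\widehat p(\chi)=\mathbb E_{x,y}[P(x,y)\chi(x(y))]$.

Suppose that $\chi$ has support $S$ of size $m$. The expectation $\mathbb E_x[\chi(x(y))\chi(x(y'))]$ is one if $y$ and $y'$ agree on $S$, and zero otherwise. For each term in Lemma C.1, Cauchy–Schwarz gives

$$\big|\mathbb E_{x,y}\langle a_x|b_y\rangle\chi(x(y))\big|^2\le\mathbb E_x\big\|\mathbb E_y\,b_y\,\chi(x(y))\big\|^2\le\Pr[y_S=y'_S]=Y^{-m}.$$

Thus $|\widehat p(\chi)|\le4^QY^{-m/2}$.

Let $d=K/\phi_0$, so that the hypothesis gives $4^Q\le Y^{d/8}$. For $m>d$, the number of characters with support size $m$ is at most $(\mathrm e\phi_0|\Sigma|)^m\le Y^{m/4}$, by (4). Removing all these characters changes $p$ uniformly by at most

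$$Y^{d/8}\sum_{m>d}Y^{-m/4}\le2Y^{-d/8}\le0.01.$$

The remaining function has degree at most $d$ and is bounded by $1.01$. Since the public data are hiding, Alice's success probability is

$$\frac12+\frac12\big(\mathbb E[p(z^0)\mid s=1]-\mathbb E[p(z^0)\mid s=0]\big)\le\frac12+\frac{1.01\cdot0.04+0.02}2<0.55.\qquad∎$$

## D. Analysis of the Game

We prove Lemma 4.1. Throughout, we use the fact that the signs $\xi_c(X)$ are independent of all other random choices.

### D.1. Correct Inferences

Let $u^*$ use the codeword index $(s,g^*)$. It chooses level $\ell$ with probability $\omega_\ell$, and then a uniformly random correct inference of that level. Its private cost is zero.

Let $\nu_\ell$ be the uniform distribution on the true statements of level $\ell$. The premise of a random correct inference of level $\ell$ has distribution $\nu_\ell$. Let $\mu_{\ell+1}$ be the distribution of its conclusion. Since $\mu_{L+1}=\nu_{L+1}$ and $\beta_c=-\psi_c(\nu_0)$, we obtain

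$$\begin{aligned}((u^*)^\intercal\mathbf Z)_c&=\sum_{\ell=0}^L\big(\psi_c(\nu_\ell)-\psi_c(\mu_{\ell+1})\big)+\psi_c(\nu_{L+1})-\psi_c(\nu_0)\\&=\sum_{\ell=1}^L\psi_c(\nu_\ell-\mu_\ell).\end{aligned}$$

This is a linear combination of independent signs. The sum of its squared coefficients is

$$V=\sum_{\ell=1}^L\eta_\ell^2\,\|\nu_\ell-\mu_\ell\|_2^2.$$

For $\ell\in[L]$, the true statements of level $\ell$ correspond bijectively to $[K_\ell]\times R_\ell$. Over the choice of lists and slots, the pairs $\Gamma_\ell(j,\tau_j)$ are independent and uniform in this set. Thus $\mu_\ell$ is the empirical distribution of $K_{\ell-1}$ independent samples from $\nu_\ell$, and

$$\mathbb E[V]\le\sum_{\ell=1}^L\frac{\eta_\ell^2}{K_{\ell-1}}=\frac1K\sum_{\ell=1}^LM^{-\ell}\le\frac2{MK}.$$

With probability at least $0.99$, we have $V\le200/(MK)$. Given this, Hoeffding's inequality and (3) show that each column satisfies

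$$\Pr\big[((u^*)^\intercal\mathbf Z)_c<-0.01\theta\big]\le\exp\Big(-\frac{MK\theta^2}{4\cdot10^6}\Big)\le n^{-3}.$$

A union bound over the columns shows that the first conclusion fails with probability at most $0.01+o(1)$.

### D.2. Exposing the Wrong Bit

Two independent codewords agree in an expected fraction $1/|\Sigma|\le1/200$ of their positions. By Hoeffding's inequality and (4), every pair $w^{0,g},w^{1,g'}$ agrees in at most a $0.01$ fraction, except with probability

$$N^2\exp(-2K_L/200^2)=o(1).$$

Assume this event, and fix everything except the signs.

**Reweighting the columns.** Put $\lambda_X=\theta/\eta_\ell$ if $X$ is a true statement of level $\ell$, and $\lambda_X=0$ if $X$ is false. By (6), $0\le\lambda_X\le1/2$. Define

$$\Lambda_c=\prod_X\big(1+\lambda_X\xi_c(X)\big)>0,\qquad v_c^*=\frac{\Lambda_c}{\sum_{c'}\Lambda_{c'}}.$$

Independence of the signs gives

$$\mathbb E[\Lambda_c]=1,\qquad\mathbb E[\Lambda_c\psi_c(X)]=\theta\,\mathbf 1[X\text{ is true}].\tag{7}$$

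By (3), it also gives

$$\mathbb E[\Lambda_c^2]\le\exp\Big(\sum_X\lambda_X^2\Big)=\exp\Big(K\theta^2\sum_{\ell=0}^{L+1}M^{-\ell}\Big)\le n^{\gamma/2}.\tag{8}$$

**Expected payoffs.** Fix a row $R=(I,\sigma,g)$, with $I$ of level $\ell$, and let $m_R=\mathbb E[\Lambda_cZ_{R,c}]$. By (7), the inference and Alice's cost together contribute

$$\frac\theta{\omega_\ell}\Big(\Pr_{X\sim\operatorname{pre}(I)}[X\text{ is true}]-\mathbf 1[\operatorname{con}(I)\text{ is true}]\Big)-\alpha_R.\tag{9}$$

We claim that (9) is at most $0.01\theta$.

- Suppose that $I=(j,y',a)$ has level $0$. The bracket is positive only if $y'=y_j$ and the conclusion is false. By (5), this forces $a\ne z_j^0=x_j(y')$. Then $\alpha_R=2\theta=\theta/\omega_0$, so (9) is zero.
- Suppose that $I=(i,f)$ has level $\ell\ge1$ and $f=f_i^\ell$. The conclusion is true by (5), so (9) is zero.
- Suppose that $I=(i,f)$ has level $\ell\ge1$ and $f\ne f_i^\ell$. Fewer than $10h$ of its $M^\ell$ premises are true. Hence (9) is at most $\theta\,2^{\ell+1}\cdot10hM^{-\ell}\le40h\theta/M\le0.01\theta$.

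The codeword term of $\mathbf G$ contributes $\theta$ times the fraction of positions on which $w^{\sigma,g}$ agrees with $z^L$. This is always at most $\theta$, and it is at most $0.01\theta$ if $\sigma\ne s$. The term $\beta_c$ contributes exactly $-\theta$. Altogether,

$$m_R\le\theta\,\big(0.02-\mathbf 1[\sigma\ne s]\big).\tag{10}$$

**Concentration.** Let $\delta=0.01\theta/13$. Then $n\delta^2\ge n^{2\gamma}/4$. For independent copies $W_1,\dots,W_n$ of a nonnegative random variable $W$,

$$\Pr\Big[\frac1n\sum_cW_c<\mathbb E[W]-\delta\Big]\le\exp\Big(-\frac{n\delta^2}{2\,\mathbb E[W^2]}\Big).$$

This follows from the exponential Markov inequality and $\mathrm e^{-t}\le1-t+t^2/2$ for $t\ge0$.

Apply it to $W_c=\Lambda_c(6-Z_{R,c})$, whose second moment is at most $144\,n^{\gamma/2}$ by (8). Take a union bound over the rows, and apply Chebyshev's inequality to the average of the $\Lambda_c$. With probability $1-o(1)$, we get

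$$\frac1n\sum_c\Lambda_c\le1+\delta,\qquad\frac1n\sum_c\Lambda_c(6-Z_{R,c})\ge6-m_R-\delta\quad\text{for every }R.$$

These inequalities imply

$$(1+\delta)\big(6-(\mathbf Zv^*)_R\big)\ge6-m_R-\delta.$$

Since $0\le6-(\mathbf Zv^*)_R\le12$, it follows that

$$(\mathbf Zv^*)_R\le m_R+13\delta=m_R+0.01\theta.$$

Together with (10), this proves the second conclusion.

### D.3. Size of the Costs

Alice's costs are at most $2\theta$. Each $\beta_c$ is an average of $K$ independent signs. By Hoeffding's inequality and (3),

$$\Pr\big[|\beta_c|>6\theta/\sqrt\gamma\big]\le2\exp(-18K\theta^2/\gamma)\le2n^{-9/4}.$$

A union bound over the columns gives the third conclusion with probability $1-o(1)$.

The three conclusions therefore fail with total probability at most $0.01+o(1)\le0.02$. This proves Lemma 4.1. ∎
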